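\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\E}{\mathbb E}
\newcommand{\bk}{\boldsymbol k}
\newcommand{\be}{\boldsymbol e}
\newcommand{\one}{\boldsymbol 1}

\begin{document}
\title{Closed Forms of the Generalized Sphere-Packing Bound for Multiple-Error-Correcting Subblock-Constrained Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We evaluate the generalized sphere-packing bound for binary $t$-error-correcting codes whose words consist of $m$ subblocks of length $L$. For constant subblock-composition codes (CSCCs), in which each subblock has weight $w$, we give an explicit formula for all $m$, $L$, $w$ and $t$. Kiah, Tandon and Motani had reduced the bound to a search over up to $e^{\Theta(\sqrt t)}$ orbits and completed the search for small $t$. We prove that some optimal orbit has subblock weights differing by at most one, and that at most $\lfloor t/2\rfloor+1$ explicit values need to be compared. A single value suffices when $w=L/2$. For subblock energy-constrained codes (SECCs), in which each subblock has weight at least $w$, we give a closed form for every $t$ in two cases: $m=1$ with $L+1\ge(t+1)(L-w-t+1)$, and $w=L-1$ with $L>m$. For fixed $t$ and $L/2\le w<L$, we also determine the SECC bound asymptotically in $m$, with exponentially small relative error when $t=1$.
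\end{abstract}

\section{Introduction}

In a subblock-constrained code, a weight condition is imposed separately on consecutive segments of each codeword. Binary \emph{constant subblock-composition codes} (CSCCs), also called multiply constant-weight codes, prescribe the weight of each segment. Binary \emph{subblock energy-constrained codes} (SECCs) prescribe a minimum weight. These constraints arise when a signal must carry both energy and data \cite{TMV}, and in the design of physically unclonable functions \cite{Chee14}. Basic bounds on the code sizes appear in \cite{TKM}.

Hamming balls meet a constrained space in sets of different sizes, and the best sphere-packing argument is then a linear program. This \emph{generalized sphere-packing bound} was developed in \cite{KK,FVY,CK}. Kiah, Tandon and Motani \cite{KTM} applied it to subblock constraints. For CSCCs correcting $t$ errors, they expressed it as a minimum over at most $N(t)=\sum_{r\le t}\sum_{i\le r}p(i)p(r-i)=e^{\Theta(\sqrt t)}$ orbits, where $p$ is the partition function. They found the minimum for $t\le2$ (to our recollection, the journal version adds $t=3$), and noted that the search is impractical when $t$ grows linearly with the length. For SECCs, they solved the program for $t=1$ in two families.

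Our main result is an explicit solution for CSCCs with arbitrary parameters. The task is to find a ball that contains the most CSCC words, and we show that its center can be taken to have nearly equal subblock weights. Two special cases are familiar. With one subblock, one compares the Frankl families that occur in the complete intersection theorem of Ahlswede and Khachatrian \cite{AK}. If the center is at distance exactly $t$ from the space, the count is a product of binomial coefficients, and balancing is elementary. This case underlies the Johnson-type bound studied by Chee, Kiah, Zhang and Zhang \cite{CKZZ}; see also \cite{YLW} for intersection theorems with long subblocks. For the other centers the count is a tail probability of a sum of hypergeometric variables, and our main tool is an inequality for these tails.

We also solve the two SECC families of \cite{KTM} for every $t$, under explicit lower bounds on $L$, and we evaluate the SECC bound for fixed $L$, $w$, $t$ and many subblocks. All our results concern the value of the sphere-packing program. Bounds of Delsarte type \cite{WWSG,RK} come from a different program and are not studied here.

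\section{The Sphere-Packing Linear Program}

Let $\tau$ be the Hamming distance on $\{0,1\}^n$, and let $\cB(x,t)$ be the ball of radius $t$ about $x$. For a nonempty $\cS\subseteq\{0,1\}^n$, put
\begin{align}
G(\cS,t)&\triangleq\min\Big\{\sum_{y}Y_y:\ Y\ge0,\ \sum_{y\in\cB(x,t)}Y_y\ge1\text{ for all }x\in\cS\Big\}\label{eq:primal}\\
&=\max\Big\{\sum_{x\in\cS}X_x:\ X\ge0,\ \sum_{x\in\cB(y,t)\cap\cS}X_x\le1\text{ for all }y\in\{0,1\}^n\Big\}.\label{eq:dual}
\end{align}
The equality is linear programming duality. A feasible pair $(Y,X)$ with equal sums is an \emph{optimality certificate}.

\begin{theorem}[Fazeli \emph{et al.} \cite{FVY}, Cullina and Kiyavash \cite{CK}]
A code in $\cS$ with minimum distance at least $2t+1$ has at most $G(\cS,t)$ words.
\end{theorem}

\subsection{The Two Constrained Spaces}

Throughout, $n=mL$, $L/2\le w<L$ and $v\triangleq L-w$. For CSCCs the assumption $w\ge L/2$ loses nothing, since all words may be complemented. We identify a word with its \emph{set of zero positions}. The CSCC space $\cC(m,L,w)$ then consists of the sets with exactly $v$ points in each subblock, and the SECC space $\cS(m,L,w)$ of those with at most $v$. Write $G_C(m,L,w,t)$ and $G_S(m,L,w,t)$ for the corresponding values of \eqref{eq:primal}. Both equal $1$ if $t\ge mv$, because the ball about $\emptyset$ covers the space. We prove the following.

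\begin{enumerate}[(A)]
\item \emph{Exact values.} Theorem~\ref{thm:main} gives $G_C$ for all $t<mv$. Theorem~\ref{thm:secc} gives $G_S$ when $m=1$ and $L+1\ge(t+1)(v-t+1)$, and when $v=1$ and $L>m$.
\item \emph{Many subblocks.} For fixed $L$, $w$ and $t$, Theorem~\ref{thm:long} gives $G_S$ with relative error $O(1/m)$, and with exponentially small relative error if $t=1$. Proposition~\ref{prop:exp} records the exponent of both bounds when $t$ is linear in $m$.
\end{enumerate}

\section{Closed-Form Solutions for Multiple Errors}

\subsection{Constant Subblock-Composition Codes}

We begin by restating \cite[Prop.~5]{KTM} in terms of balls.

\begin{proposition}[Kiah \emph{et al.} \cite{KTM}]\label{prop:ball}
For $\cC=\cC(m,L,w)$, we have $G_C(m,L,w,t)=|\cC|/V$, where $V=\max_y|\cB(y,t)\cap\cC|$.
\end{proposition}

\begin{proof}
The constant $X=1/V$ is feasible for \eqref{eq:dual}. Permutations within subblocks act transitively on $\cC$. Hence spreading the weight $|\cC|/V$ uniformly over the orbit of a maximizing $y$ satisfies each constraint of \eqref{eq:primal} with equality.
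\end{proof}

For $0\le b\le v$, define
\[
F_b(q)\triangleq\sum_{i=0}^{v-b}\binom{w+b}{b+i}\binom{v-b}{i}q^i .
\]
The coefficient of $q^i$ counts the subblocks of weight $w$ at distance $b+2i$ from a given subblock of weight $w+b$. Suppose that $0\le a\le t<mv$ and $a\equiv t\pmod2$. Write $a=bm+r$ with $0\le r<m$, and set
\[
V_a\triangleq\sum_{i=0}^{(t-a)/2}[q^i]\;F_{b+1}(q)^rF_b(q)^{m-r}.
\]
Thus $V_a=|\cB(y,t)\cap\cC|$ when $y$ has $r$ subblocks of weight $w+b+1$ and $m-r$ of weight $w+b$.

\begin{theorem}\label{thm:main}
For all $m\ge1$, $L/2\le w<L$ and $0\le t<mv$,
\begin{equation}\label{eq:main}
G_C(m,L,w,t)=\frac{\binom Lw^m}{\max\{V_a:\ 0\le a\le t,\ a\equiv t\ (\mathrm{mod}\ 2)\}}.
\end{equation}
Moreover, the following hold.
\begin{enumerate}[(i)]
\item If $t\le mv-2$, the maximum is attained at some $a$ with
\[
m\lfloor\beta\rfloor\le a\le m\lceil\beta\rceil+m+1,\qquad\text{where }\beta\triangleq\frac{(t+1)(2w-L)}{mL-2t-2}.
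\]
So at most $1+\min\{\lfloor t/2\rfloor,m\}$ values need to be compared.
\item If $w=L/2$, the maximum is attained at $a=t\bmod2$.
\end{enumerate}
\end{theorem}

In particular, $G_C$ can be computed in time polynomial in $n$ for every $t$. The proof uses two lemmas. In both, $x$ is uniformly distributed on the CSCC space.

\begin{lemma}\label{lem:side}
Let $m=1$ and $|y|>v$. There is a set $y'$ with $|y'|\le v$ such that $\tau(x,y')$ is stochastically at most $\tau(x,y)$.
\end{lemma}

\begin{proof}
Let $|y|=v+b$. If $b\ge v$, then $\tau(x,y)\ge v=\tau(x,\emptyset)$. Otherwise take $|y'|=v-b$. The numbers of $x$ at distance $b+2i$ from $y$ and from $y'$ are $f_i=\binom{v+b}{b+i}\binom{w-b}{i}$ and $f_i'=\binom{w+b}{b+i}\binom{v-b}{i}$. For $0\le i\le v-b$,
\[
\frac{f_{i+1}}{f_i}-\frac{f'_{i+1}}{f'_i}=\frac{b(w-v)}{(i+1)(b+i+1)}\ge0 .
\]
So $f'_i/f_i$ is nonincreasing on the support of $f$, which contains that of $f'$. The two sequences have the same sum, and the claim follows.
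\end{proof}

The \emph{profile} of a set $y$ is $\bk=(k_1,\dots,k_m)$, where $k_i$ is its number of points in subblock $i$. Put $|\bk|=\sum k_i$, and let $\be_i$ be the $i$th unit vector. For a fixed integer $j$, define $\Phi_L(\bk)\triangleq\Pr(|x\cap y|\ge j)$.

\begin{lemma}[Balancing]\label{lem:bal}
Let $L\ge2v\ge2$ and $\bk\in\{0,\dots,v\}^m$, with $k_1>k_2$ and $|\bk|\le2j-2$. Then
\[
\Phi_L(\bk+\be_2)\ge\Phi_L(\bk+\be_1).
\]
Equivalently, if $y$ has profile $\bk$ and $p_i\notin y$ is a point of subblock $i$, then
\begin{equation}\label{eq:bal}
\Pr(p_2\in x,\ |x\cap y|=j-1)\ge\Pr(p_1\in x,\ |x\cap y|=j-1).
\end{equation}
\end{lemma}

The two intersection sizes compared here have the same mean, so stochastic domination is not available and a restriction on $j$ is necessary. Lemma~\ref{lem:bal} is proved in Appendix~\ref{app:bal}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $h=mv-t\ge1$. For a center $y$ of size $K$, we have $\tau(x,y)=mv+K-2|x\cap y|$. Hence $x\in\cB(y,t)$ exactly when $|x\cap y|\ge(K+h)/2$.

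The subblocks of $x$ are independent, so by Lemma~\ref{lem:side} some optimal center has a profile $\bk\in\{0,\dots,v\}^m$. If $K\not\equiv h\pmod2$, no $x$ is at distance exactly $t$. Adding or deleting one point of $y$ then loses no word of $\cC$ from the ball, and we can do so while keeping all $k_i\le v$. We may therefore assume $K\equiv h\pmod 2$. Also $K\ge h$, since the ball meets $\cC$.

If $k_1\ge k_2+2$, apply Lemma~\ref{lem:bal} to $\bk-\be_1$ with $j=(K+h)/2$. This is allowed because $K-1\le2j-2$, and it shows that $\bk-\be_1+\be_2$ is also optimal. The same applies to any two subblocks. Each move decreases $\sum k_i^2$, so we reach an optimal profile whose entries differ by at most one. Its ball contains $V_a$ words, where $a=mv-K$. Proposition~\ref{prop:ball} now gives \eqref{eq:main}.

It remains to locate the maximum. Number the positions $1,\dots,n$ by visiting the subblocks cyclically, so that $y_K=\{1,\dots,K\}$ is balanced. Let $\varepsilon_p=1$ if $p\in x$ and $\varepsilon_p=-1$ otherwise, and let $S_K=\varepsilon_1+\dots+\varepsilon_K$. For $K\equiv h\pmod 2$ with $h\le K\le mv$, put $P_K=\Pr(S_K\ge h)=V_{mv-K}/|\cC|$. If $K+2\le mv$, then
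\[
P_{K+2}-P_K=\Pr(S_{K+1}=h-1,\ \varepsilon_{K+2}=1)-\Pr(S_{K+1}=h-1,\ \varepsilon_{K+1}=-1).
\]
This has the sign of $\xi\triangleq\E[\varepsilon_{K+1}+\varepsilon_{K+2}\mid S_{K+1}=h-1]$. Write $K+1=cm+r$ with $0\le r<m$, so that $c\le v-1$. Set $\Delta=L-2v$ and $\eta=(h-1)/m$. The signs in each subblock sum to $-\Delta$. We claim that
\begin{equation}\label{eq:signs}
\xi>0\ \Rightarrow\ \eta(L-2c)>c\Delta,\qquad\qquad
\xi<0\ \Rightarrow\ \eta(L-2c-2)<(c+2)\Delta .
\end{equation}

If $r=0$, symmetry gives $\xi=\eta/c-(\Delta+\eta)/(L-c)$, and both implications follow.

Suppose that $r>0$. For $i\in\{0,1\}$, consider a subblock with $c+i$ points of $y_{K+1}$. Let $I_i$ and $O_i$ be the conditional means of a sign of this subblock inside and outside $y_{K+1}$. Put $M_i=(c+i)I_i$, with $M_0=0$ if $c=0$. Then
\[
\xi=I_1+O_0,\qquad M_i+(L-c-i)O_i=-\Delta,\qquad \eta=\tfrac rmM_1+\big(1-\tfrac rm\big)M_0 .
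\]
We have conditioned on $|x\cap y_{K+1}|=(K+h)/2\ge(K+1)/2$, so \eqref{eq:bal} gives $O_1\le O_0$. If $c\ge1$, delete from $y_{K+1}$ a point $p_1$ of a subblock with $c+1$ points and a point $p_2$ of a subblock with $c$ points. Apply \eqref{eq:bal} to the remaining set, with $j=(K+h)/2$. Cancelling the outcomes in which $x$ contains both points gives $I_1\le I_0$.

If $\xi>0$, put $u=-O_0<I_1$. Then $M_0\ge cu$ and $(L-c)u=\Delta+M_0$, so $(L-2c)u\ge\Delta\ge0$. Also $M_1>(c+1)u\ge cu$. Hence $\eta>cu$, which gives the first implication.

If $\xi<0$, put $u=-O_1\ge-O_0>I_1$. Then $M_1<(c+1)u$ and $(L-c-1)u=\Delta+M_1$, so $(L-2c-2)u<\Delta$. Also $M_0\le(L-c)u-\Delta=M_1+u<(c+2)u$. Since $\eta\ge0$, we get $u>0$ and $\eta<(c+2)u$. As $L-2c-2\ge0$, the second implication follows.

When $\Delta=0$, \eqref{eq:signs} excludes $\xi<0$. So the largest $K$ is optimal, which is (ii).

For (i) we have $h\ge2$. Put $\kappa=\eta L/(\Delta+2\eta)=v-\beta$, and note that $\eta<\kappa\le v$. By \eqref{eq:signs}, $P_{K+2}\le P_K$ if $c\ge\kappa$, and $P_{K+2}\ge P_K$ if $c+2\le\kappa$. An optimal $K>m\lceil\kappa\rceil$ exceeds $h$ and can therefore be replaced by $K-2$. An optimal $K<m(\lfloor\kappa\rfloor-1)-1$ can be replaced by $K+2$. Thus some optimal $K$ lies between these two limits, and substituting $a=mv-K$ gives (i).
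\end{proof}

\begin{example}
Let $t=4$, $m\ge4$ and $mv>4$. In place of up to $N(4)=38$ orbits, we compare
\[
V_0=1+mwv+m\tbinom w2\tbinom v2+\tbinom m2w^2v^2,\quad V_2=(w+1)^2\big(1+w(mv-v-1)\big),\quad V_4=(w+1)^4 .
\]
For $L=10$ and $w=7$, the largest is $V_4=4096$ when $m=4$, $V_2=4992$ when $m=5$, and $V_0=7120$ when $m=6$.
\end{example}

\begin{remark}
No value of $a$ can be dropped from \eqref{eq:main} in general. For $m=1$ and $t\le v-2$, the case $r=0$ above shows that $a$ is the unique maximizer whenever $|a-\beta|<1$. These are the thresholds of \cite{AK}. For fixed $t$, the possible values of $\beta$ are dense in $[0,t+1]$.
\end{remark}

\subsection{Subblock Energy-Constrained Codes}

The SECC space is a union of many orbits, so Proposition~\ref{prop:ball} does not apply. Like \cite{KTM}, we use optimality certificates. Let $N_j$ be the number of words in $\cS(m,L,w)$ with $j$ zeros, and let
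\[
\cK\triangleq\{k:\ 0\le k\le mv,\ k\equiv mv\ (\mathrm{mod}\ 2t+2)\}.
\]

\begin{theorem}\label{thm:secc}
Let $t\ge1$, and suppose that one of the following holds:
\begin{enumerate}[(i)]
\item $m=1$ and $L+1\ge(t+1)(v-t+1)$, in which case $N_j=\binom Lj$ for $j\le v$;
\item $w=L-1$ and $L>m$, in which case $N_j=\binom mjL^j$.
\end{enumerate}
Then
\begin{equation}\label{eq:secc}
G_S(m,L,w,t)=\big|\{k\in\cK:k\le t\}\big|+\sum_{k\in\cK,\ k>t}\frac{N_{k-t}+N_{k-t-1}}{\binom kt}.
\end{equation}
\end{theorem}

The certificates are constructed and checked in Appendix~\ref{app:cert}.

\begin{example}
For $m=1$, $L=23$, $w=15$ and $t=3$, the bound is $1+\binom{24}5/\binom83=760$. It is attained by the $506+253+1$ words of weight at least $15$ in the binary Golay code.
\end{example}

\begin{remark}
For $t=1$, case (i) is the setting of \cite[Prop.~12]{KTM}, and case (ii) is contained in \cite[Prop.~11]{KTM}. The new cases are those with $t\ge2$. The latter proposition is stated for the wider range $L\ge m/2$, though its endpoint needs care. For $m=4$ and $L=2$, give weights $\frac{11}{14},\frac3{14},0,\frac17,\frac37$ to the words of the space with $0,1,2,3,4$ zeros. This is feasible for \eqref{eq:primal} and has value $195/14$, whereas the formula gives $15$.
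\end{remark}

\section{Asymptotics in the Number of Subblocks}

\subsection{SECCs with a Fixed Number of Errors}

Let $\cD=\cS(1,L,w)$, and let $A$ be the adjacency matrix of the graph joining members of $\cD$ at distance one. Subblocks of weight $w$ have degree $v$, and all others have degree $L$. The average degree is $\mu=L-w\binom Lw/|\cD|$.

\begin{theorem}\label{thm:long}
Let $L/2\le w<L$.
\begin{enumerate}[(i)]
\item For fixed $L$, $w$ and $t\ge1$, as $m\to\infty$,
\[
G_S(m,L,w,t)=\big(1+O(1/m)\big)\frac{t!\,|\cD|^m}{(\mu m)^t}.
\]
\item For every $m\ge3$,
\[
H\le G_S(m,L,w,1)\le\frac{H}{1-e^{-mv/(3L)}},\qquad\text{where } H\triangleq\int_0^{1/(2L)}e^{-s}\big(\one^{\mathsf T}e^{-sA}\one\big)^m\,ds .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Write $\cS=\cD^m$. In each part, multiples of one function $W$ supported on $\cS$ serve in both \eqref{eq:primal} and \eqref{eq:dual}.

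(i) We use reciprocal local ball sizes, as in \cite{KK}. For $x\in\cS$, let $\deg x\in[m,mL]$ be the sum of the degrees of its subblocks, and put $W_x=t!/(\deg x)^t$. If $y\in\cS$, then $\cB(y,t)\cap\cS$ has $(\deg y)^t/t!+O(m^{t-1})$ words that differ from $y$ in $t$ subblocks, and $O(m^{t-1})$ others. All of them have degree $\deg y+O(1)$, so their total weight is $1+O(1/m)$, uniformly in $y$. If $y\notin\cS$, a specified subblock must change, so the total weight is $O(1/m)$. Hence $G_S=(1+O(1/m))\sum_xW_x$. For uniform $x$, the variable $(\deg x)/m\in[1,L]$ has mean $\mu$ and variance $O(1/m)$. Taylor's formula now gives (i).

(ii) Put $s_0=1/(2L)$ and $u(s)=e^{-sA}\one$. At a vertex of degree $d$, the entry of $A^j\one$ is at most $dL^{j-1}$ for $j\ge1$. For $0\le s\le s_0$, the entry of $u(s)$ is therefore within $0.3sd$ of $1-sd$, and so lies in $(0,e^{-0.7sv}]$. Define
\[
W=\int_0^{s_0}e^{-s}u(s)^{\otimes m}\,ds .
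\]
Its entries are positive and sum to $H$. If $A_m$ is the adjacency matrix of $\cS$, then $u(s)^{\otimes m}=e^{-sA_m}\one$, and hence
\[
(I+A_m)W=\one-e^{-s_0}u(s_0)^{\otimes m}.
\]
All entries of this vector lie in $[1-e^{-mv/(3L)},1]$. This proves the upper bound, and also the constraints of \eqref{eq:dual} at $y\in\cS$. A word $y\notin\cS$ has at most $v+1$ neighbors in $\cS$, each of weight at most $1/(0.7mv)$. Its constraint thus holds for $m\ge3$.
\end{proof}

\subsection{A Linear Number of Errors}

For completeness we identify the exponent of both bounds. This is an application of standard rate-distortion theory \cite{CsK}. Now let $\cD$ be either $\cC(1,L,w)$ or $\cS(1,L,w)$. For $0<z\le1$, let $\Lambda(z)$ be the minimum of $\sum_{y\in\{0,1\}^L}Y_y$ over $Y\ge0$ with $\sum_yz^{\tau(x,y)}Y_y\ge1$ for all $x\in\cD$. Logarithms are to base two.

\begin{proposition}\label{prop:exp}
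If $L$ and $w$ are fixed, $m\to\infty$ and $t/m\to\rho>0$, then
\[
\tfrac1m\log G(\cD^m,t)\to E(\rho)\triangleq\sup_{0<z\le1}\{\rho\log z+\log\Lambda(z)\}.
\]
For CSCCs, $\Lambda(z)=\binom Lw\big/\max_{0\le b\le v}z^bF_b(z^2)$.
\end{proposition}

\begin{proof}
If $X$ solves the dual of the program defining $\Lambda(z)$, then $z^tX^{\otimes m}$ is feasible for \eqref{eq:dual}. So $G(\cD^m,t)\ge z^t\Lambda(z)^m$.

Conversely, let $0<\rho'<\rho$. By the type covering lemma \cite{CsK}, the words of each type $P$ on $\cD$ can be covered by $2^{mR(P,\rho')+o(m)}$ balls of radius $m\rho'$, uniformly in $P$. Here
\[
R(P,\rho')=\sup_{0<z\le1}\ \min_Q\Big\{\rho'\log z-\sum_xP(x)\log\sum_yQ(y)z^{\tau(x,y)}\Big\}
\]
is the rate-distortion function, with $Q$ ranging over distributions on $\{0,1\}^L$. Taking $Q=Y/\Lambda(z)$ for an optimal $Y$ gives $R(P,\rho')\le E(\rho')$. There are polynomially many types, and $E$ is convex and hence continuous on $(0,\infty)$. This proves the limit. The formula for CSCCs follows from the averaging in Proposition~\ref{prop:ball}, together with Lemma~\ref{lem:side}.
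\end{proof}

Thus $E(\delta L/2)/L$ is the best rate bound at relative distance $\delta$ that feasible points of \eqref{eq:primal} can give. In particular, it is at least as strong as \cite[Thms.~15 and~18]{KTM}. For CSCCs with $L=20$, $w=10$ and $\delta=0.2$, the term $b=0$ gives about $0.494$, against $0.514$ there. We claim no record for the rate itself: at this distance the first bound of \cite{MRRW} is $0.469$.

\section{Concluding Remarks}

Theorem~\ref{thm:main} evaluates the generalized sphere-packing bound for CSCCs with arbitrary parameters. We have not shown that $V_a$ is unimodal in $a$, which would identify the best $a$ by a single sign change. For SECCs our exact results cover the two ranges of Theorem~\ref{thm:secc}. When $m\ge2$ and $w\le L-2$, we have the estimates of Theorem~\ref{thm:long} but no exact formula.

\appendices

\section{Proof of the Balancing Lemma}\label{app:bal}

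We use two classical facts. A convolution of nonnegative symmetric unimodal sequences is symmetric and unimodal \cite{Stanley}. The generating polynomial of a hypergeometric distribution has only real zeros \cite{VM}; in particular, the distribution is log-concave. We first treat $L=2v$ and then increase $L$.

\subsection{The Case $L=2v$}

Let $A_k+k/2$ be the number of points that a uniform $v$-subset of a subblock shares with a fixed $k$-set. The variable $A_k$ has the symmetric law
\[
\pi_k(a)=\binom{k}{k/2+a}\binom{L-k}{(L-k)/2-a}\Big/\binom Lv .
\]
For $k\le v$ its support is $\{-k/2,-k/2+1,\dots,k/2\}$. Given $A_k$, a point outside the $k$-set is chosen with probability $\frac12-A_k/(L-k)$, and a point inside it with probability $\frac12+A_k/k$. Let $A'_l$ have law $\pi_l$ and be independent of $A_k$. For $\sigma\in(k+l)/2+\mathbb Z$, define
\[
D_{k,l}(\sigma)\triangleq\E\Big[\Big(\frac{A_k}{L-k}-\frac{A'_l}{L-l}\Big)\,1_{\{A_k+A'_l=\sigma\}}\Big].
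\]
This is an odd function of $\sigma$.

\begin{lemma}\label{lem:D}
If $L=2v$, $0\le l\le k\le v$ and $\sigma>0$, then $D_{k,l}(\sigma)\ge0$.
\end{lemma}

\begin{proof}
By symmetry, $D_{l,l}=0$. We prove the case $k=l+1$, and then pass from $k$ to $k+2$.

\emph{Step 1: $k=l+1$.} Let $g_k(q)=\E q^{A_k}$ and $g=g_k$. Put
\[
\theta=q\frac{d}{dq},\qquad z=\frac{q^{1/2}+q^{-1/2}}2,\qquad s=q^{1/2}-q^{-1/2},\qquad \gamma=\frac{k(L-k)}4 .
\]
The conditional probabilities above give
\begin{equation}\label{eq:shift}
g_{k+1}=zg-\frac{s\,\theta g}{L-k},\qquad g_{k-1}=zg-\frac{s\,\theta g}{k}.
\end{equation}
Next, multiply the identity
\[
\pi_k(a+1)\big(\tfrac k2+a+1\big)\big(\tfrac{L-k}2+a+1\big)=\pi_k(a)\big(\tfrac k2-a\big)\big(\tfrac{L-k}2-a\big)
\]
by $q^{a+1/2}$ and sum over $a$. This gives
\begin{equation}\label{eq:ode}
Lz\,\theta g=s(\gamma g+\theta^2g).
\end{equation}
The first identity of \eqref{eq:shift}, used at $k$ and at $k-1$, shows that $s\sum_\sigma D_{k,k-1}(\sigma)q^\sigma=g^2-g_{k+1}g_{k-1}$. Substitute \eqref{eq:shift} on the right, and use \eqref{eq:ode} and $z^2-1=s^2/4$. We obtain
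\[
4\gamma\sum_\sigma D_{k,k-1}(\sigma)q^\sigma=sQ,\qquad\text{where }Q\triangleq g\,\theta^2g-(\theta g)^2 .
\]
Let $\cU$ be the set of Laurent polynomials in $q$ whose coefficients are nonnegative, unimodal and symmetric about $0$. It is closed under sums and products. It suffices to show that $Q\in\cU$.

Put $T=q+q^{-1}$. The polynomial $q^{k/2}g$ is palindromic of degree $k$ and has only negative zeros. Hence $g$ is a positive multiple of $z^e\prod_{i=1}^{\lfloor k/2\rfloor}(T+\omega_i)$, where $e=k\bmod2$ and $2\le\omega_1\le\omega_2\le\cdots$. Since $Q=g^2\theta^2\ln g$, it is a positive multiple of
\begin{equation}\label{eq:Q}
(T+2)^e\prod_i(T+\omega_i)^2\cdot\Big[\frac{e}{T+2}+\sum_i\frac{\omega_iT+4}{(T+\omega_i)^2}\Big].
\end{equation}
All $T+\omega_i$ lie in $\cU$. So in each summand we only need to absorb the factor $\omega_iT+4$ into some of the other factors.

If $k$ is odd, the polynomial $(T+2)T$ has coefficients $1,2,2,2,1$. Thus $(T+2)(\omega_iT+4)\in\cU$ for every $i$.

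If $k$ is even, write $g=P(T)$. Then \eqref{eq:ode} becomes
\[
\tfrac L2(T+2)P'=\gamma P+(T^2-4)P''+TP' ,
\]
so $2P'(-2)=\gamma P(-2)$. Hence either $\omega_1=2$ or $\sum_{i=1}^{k/2}1/(\omega_i-2)=k(L-k)/8$. In both cases
\[
\omega_1\le2+4/(L-k).
\]
As $L-k\ge k\ge2$, we have $\omega_1\le4$, so $\omega_1T+4\in\cU$. A summand with $i\ge2$ occurs only if $k\ge4$, and then $2\le\omega_1\le3$. Such a summand contains the factor $(T+\omega_1)^2$. Read outward from the center, the coefficients of $(T+\omega_1)^2T$ are
\[
4\omega_1,\quad\omega_1^2+3,\quad2\omega_1,\quad1,
\]
which is a nonincreasing sequence for $2\le\omega_1\le3$. Thus $(T+\omega_1)^2(\omega_iT+4)\in\cU$. Every summand of \eqref{eq:Q} therefore lies in $\cU$.

\emph{Step 2: from $k$ to $k+2\le v$.} Fix $\sigma>0$ and put $\lambda_k=(L-k)/(2L-k-l)\le\frac12$. Then $D_{k,l}(\sigma)$ is a positive multiple of
\[
\E\big[(A_k-\lambda_k\sigma)1_{\{A_k+A'_l=\sigma\}}\big]=\tfrac12\E\varphi(A_k),
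\]
where $\varphi$ is the even function
\[
\varphi(a)=(a-\lambda_k\sigma)\pi_l(a-\sigma)-(a+\lambda_k\sigma)\pi_l(a+\sigma)
\]
on $k/2+\mathbb Z$. Assume that $\E\varphi(A_k)\ge0$. Since $\lambda_{k+2}\le\lambda_k$, it is enough to show that $\E\varphi(A_{k+2})\ge0$ for this same $\varphi$.

Suppose that $0\le a<a'$ and $\varphi(a)>0$. Then $a>\lambda_k\sigma$ and $\pi_l(a-\sigma)>0$. By log-concavity,
\[
\pi_l(a'+\sigma)\le\pi_l(a'-\sigma)\frac{\pi_l(a+\sigma)}{\pi_l(a-\sigma)}
\le\pi_l(a'-\sigma)\frac{a-\lambda_k\sigma}{a+\lambda_k\sigma}
\le\pi_l(a'-\sigma)\frac{a'-\lambda_k\sigma}{a'+\lambda_k\sigma},
\]
so $\varphi(a')\ge0$. Thus $\varphi$ changes sign at most once as $|a|$ increases, and only from negative to positive. For $|a|\le k/2$, the ratio $\psi(a)=\pi_{k+2}(a)/\pi_k(a)$ is a positive multiple of
\[
\frac{((L-k)/2)^2-a^2}{(k/2+1)^2-a^2},
\]
which is nondecreasing in $|a|$ because $L-k\ge k+2$. Let $a_0\in[0,k/2]$ be least with $\varphi(a_0)>0$. Then
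\[
\sum_{|a|\le k/2}\pi_{k+2}(a)\varphi(a)\ge\psi(a_0)\,\E\varphi(A_k)\ge0 .
\]
If there is no such $a_0$, then $\varphi$ vanishes on the support of $A_k$ and this sum is zero.

It remains to consider $a=k/2+1$. Here $\pi_l(a+\sigma)=0$. If $\pi_l(a-\sigma)>0$, then $\sigma\le a+l/2<2a$, so $a>\lambda_k\sigma$. Hence $\varphi(\pm a)\ge0$, and $\E\varphi(A_{k+2})\ge0$.
\end{proof}

We can now prove Lemma~\ref{lem:bal} for $L=2v$. Let $Z$ be the sum of the independent centered counts of subblocks $3,\dots,m$. Its law is symmetric and unimodal. With $\sigma_0=j-1-|\bk|/2\ge0$, the difference of the two sides of \eqref{eq:bal} is
\[
\sum_\sigma D_{k_1,k_2}(\sigma)\Pr(Z=\sigma_0-\sigma)=\sum_{\sigma>0}D_{k_1,k_2}(\sigma)\big[\Pr(Z=\sigma_0-\sigma)-\Pr(Z=\sigma_0+\sigma)\big]\ge0 .
\]

\subsection{The Case $L>2v$}

The induction below resembles the preservation theorems for Schur functions in \cite{PS}. It needs one more inequality.

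\begin{lemma}\label{lem:super}
If $L\ge2v\ge2$, $\bk\in\{0,\dots,v\}^m$ and $|\bk|\le2j-3$, then
\[
\Phi_L(\bk+\be_1+\be_2)-\Phi_L(\bk+\be_1)-\Phi_L(\bk+\be_2)+\Phi_L(\bk)\ge0 .
\]
\end{lemma}

\begin{proof}
Take $y,p_1,p_2$ as in Lemma~\ref{lem:bal}, and let $J=|x\cap y|$. The left side equals
\[
\Pr(p_1,p_2\in x,\ J=j-2)-\Pr(p_1,p_2\in x,\ J=j-1).
\]
Condition on $p_1,p_2\in x$. In each subblock, the rest of $x$ is a uniform subset of size $v'\in\{v-1,v\}$ among at least $2v'$ available points. Generate it by choosing a uniform $2v'$-set and then a uniform half of that set. Given these $2v'$-sets, $J$ is a sum of independent symmetric unimodal variables, and its center is at most $|\bk|/2\le j-\frac32$. So $j-2$ is at least as likely as $j-1$.
\end{proof}

Fix $v$, let $L>2v$, and assume Lemma~\ref{lem:bal} for length $L-1$. A uniform $v$-subset can be generated by discarding a uniform point and then sampling from the rest. Hence $\Phi_L(\bk)=\E\,\Phi_{L-1}(\bk-\boldsymbol\zeta)$, where the $\zeta_i$ are independent Bernoulli variables with means $k_i/L$.

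Fix $\zeta_3,\dots,\zeta_m$, and write $\Psi$ for $\Phi_{L-1}$ as a function of its first two arguments. Averaging over $\zeta_1$ and $\zeta_2$ gives $\bar\Psi/L^2$, where
\[
\bar\Psi(k,l)=(L-k)(L-l)\Psi(k,l)+k(L-l)\Psi(k-1,l)+(L-k)l\,\Psi(k,l-1)+kl\,\Psi(k-1,l-1).
\]
Put $\partial(k,l)=\Psi(k,l+1)-\Psi(k+1,l)$. Comparing coefficients verifies the identity
\begin{align*}
\bar\Psi(k,l+1)-\bar\Psi(k+1,l)={}&(L-1-k)(L-l)\,\partial(k,l)+\big(k(L-l)-l\big)\,\partial(k-1,l)\\
&+(L-1-k)l\,\partial(k,l-1)+(k+1)l\,\partial(k-1,l-1)\\
&+(k-l)\big[\Psi(k,l+1)-\Psi(k,l)-\Psi(k-1,l+1)+\Psi(k-1,l)\big],
\end{align*}
in which terms with a zero coefficient are omitted. Take $(k,l)=(k_1,k_2)$, so that $l<k\le v$. All five coefficients are nonnegative. Each $\partial$ is nonnegative by the induction hypothesis, or is zero by symmetry if its arguments coincide. The bracket is nonnegative by Lemma~\ref{lem:super}, since its smallest profile has size at most $2j-3$. Averaging over $\zeta_3,\dots,\zeta_m$ completes the proof of Lemma~\ref{lem:bal}.\qed

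\section{Optimality Certificates for Theorem~\ref{thm:secc}}\label{app:cert}

Adjoin a parity position $\infty$. Extend each $x\in\cS(m,L,w)$ to a set $\hat x$ of size congruent to $mv$ modulo $2$, and each center $y$ to a set $\hat y$ of size congruent to $mv+t$. Then $\tau(\hat x,\hat y)\equiv t\pmod2$, so $\tau(x,y)\le t$ if and only if $\tau(\hat x,\hat y)\le t$. We work with the extended sets.

Let $\cE_j$ be the family of $j$-sets of the form $x$ or $x\cup\{\infty\}$ with $x\in\cS(m,L,w)$. Then $|\cE_j|=N_j+N_{j-1}$, and the sets $\hat x$ are exactly the members of $\cE_{mv},\cE_{mv-2},\dots$. Each lies in some $\cE_{k-2i}$ with $k\in\cK$ and $0\le i\le t$.

\emph{The weights.} If $k\in\cK$ and $k\le t$, put $X=1$ on one member of $\cE_k$, and put $Y=1$ on the center $y=\emptyset$. Its ball covers $\cE_k,\cE_{k-2},\dots$.

If $k\in\cK$ and $k>t$, let $h=k-t$ and put $Y=1/\binom kt$ on $\cE_h$. Choose $X\ge0$ on $\cE_k$ so that the sets containing any given member of $\cE_h$ have total weight $1$. In case (i), take the constant $1/\binom{L+1-h}{t}$. In case (ii), give weight $1/\big(\binom{m-h+1}{t}L^t\big)$ to the sets containing $\infty$. A member of $\cE_h$ then receives $1$ if it contains $\infty$, and $t/((m-h+1)L)\le1$ if it does not. A constant weight on the sets avoiding $\infty$ supplies the remainder.

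All other weights are zero. By double counting, $X$ has total weight $|\cE_h|/\binom kt$ on $\cE_k$. So both objective values equal the right side of \eqref{eq:secc}.

\emph{Feasibility of $Y$.} Let $\hat x\in\cE_{k-2i}$, with $k\in\cK$, $k>t$ and $0\le i\le t$. A set $\hat y\in\cE_h$ is within distance $t$ of $\hat x$ exactly when $|\hat y\setminus\hat x|\le i$. We need at least $\binom kt=\binom kh$ such sets. If $i\ge h$, all of $\cE_h$ qualifies, and $\cE_h$ contains every $h$-subset of a member of $\cE_k$.

If $i<h$, keep $h-i$ points of $\hat x$ and add $i$ new points. It suffices that the number of choices for the new points be at least
\[
\Pi\triangleq\frac{\binom kh}{\binom{k-2i}{h-i}}=\prod_{s=0}^{i-1}f(h-s,t-s),\qquad f(a,b)\triangleq\frac{(a+b)(a+b-1)}{ab}.
\]
For integers $a\ge b\ge1$, we have $f(a,b)\le a+b$ and $bf(a,b)\le a+3b-2\le ab+2$. Since $\min\{h-s,t-s\}\ge i-s$, it follows that
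\[
\Pi\le k^i\qquad\text{and}\qquad\Pi\le(ht+2)^i/i! .
\]
In case (i), $L+1-k\ge(t+1)(h+1)-k=ht+1$. So there are at least $\binom{ht+1+2i}{i}\ge(ht+2)^i/i!$ choices. In case (ii), $\hat x$ misses at least $2i$ subblocks, so there are at least $L^i\ge k^i$ choices.

\emph{Feasibility of $X$.} Distinct members of $\cK$ differ by more than $2t$, so the ball about $\hat y$ meets at most one $\cE_k$ with $k\in\cK$. If $k\le t$, there is nothing to check. Otherwise $|\hat y|=h+2r$ with $0\le r\le t$, and $\hat x\in\cE_k$ lies in the ball exactly when $|\hat x\cap\hat y|\ge h+r$.

In case (i), any two such sets $\hat x$ share at least $h$ points. Wilson's theorem \cite{Wilson} states that a family of $k$-subsets of an $N$-set with this property has at most $\binom{N-h}{k-h}$ members, provided that $N\ge(h+1)(k-h+1)$. This condition holds for $N=L+1$, since $h\le v-t$. So the ball has weight at most $1$.

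In case (ii), let $X(U)$ be the total weight of the members of $\cE_k$ that contain $U$. Then $X(U)\le1$ for $|U|=h$. The weights are invariant under permutations within subblocks, and each set has at most one point in a subblock. Hence $X(U)\le X(U\setminus\{p\})/L$ for each $p\in U$ other than $\infty$. Since $h\ge1$, iterating gives $X(U)\le L^{-r}$ for $|U|=h+r$. The ball therefore has weight at most
\[
\binom{h+2r}{r}L^{-r}\le\Big(\frac{h+r+1}{L}\Big)^r\le\Big(\frac{m+1}{L}\Big)^r\le1 .
\]
Thus $(Y,X)$ is an optimality certificate, and Theorem~\ref{thm:secc} follows.\qed

\end{document}
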